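# Large Deviations for High-Order Langevin Dynamics: A Sharp Threshold, and Exact Rates Beyond It for Product Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large deviation rate function of the empirical measure has been used to quantify the acceleration achieved by variants of Langevin dynamics. We determine how far this approach extends for the dynamics of order $n\ge3$ when the potential grows like $|\theta|^k$ with $k>2$. Put $q=(n-2)(k-2)/k$. If $q<1$, the usual large deviation principle holds in every dimension under growth conditions on the potential and its gradient. For product targets whose one-dimensional potential is regular at infinity, for instance a polynomial, we show that this threshold is exact: if $q\ge1$, no large deviation principle with speed $t$ holds in the weak topology, whatever the rate function. For these targets we also find the principle that replaces it on the space of sub-probability measures. If $q=1$, the Donsker–Varadhan functional acquires a linear charge for lost mass. If $q>1$, the speed drops to $t^{1/q}$, and losing mass $s$ costs $C_*s^{1/q}$ with an explicit constant $C_*$. In particular, for polynomial product potentials of degree at least four, three is the highest order at which the usual principle holds.

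## 1 Introduction

Let $\mu_\theta\propto e^{-U(\theta)}$ be a probability distribution on $\mathbb R^d$ from which we wish to sample. Langevin algorithms do so by discretizing a diffusion that preserves $\mu_\theta$. The basic example is the *overdamped Langevin dynamics*
$$d\theta_t=-\nabla U(\theta_t)\,dt+\sqrt2\,dB_t,\tag{1.1}$$
where $B_t$ is a standard Brownian motion in $\mathbb R^d$.

The underdamped dynamics adds a momentum variable, and the third-order dynamics of [MMWBJ21] adds one more. The construction extends to every order [Mon23, DGIYZ25]. For $n\ge3$, $m=n-2$ and parameters $\alpha,\gamma_1,\dots,\gamma_m>0$, the *Langevin dynamics of order $n$* is
$$
\begin{cases}
d\theta=p\,dt,\\
dp=(-\nabla U(\theta)+\gamma_1r_1)\,dt,\\
dr_j=(-\gamma_jr_{j-1}+\gamma_{j+1}r_{j+1})\,dt,\qquad 1\le j<m,\\
dr_m=(-\gamma_mr_{m-1}-\alpha r_m)\,dt+\sqrt{2\alpha}\,dB,
\end{cases}\tag{1.2}
$$
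where $r_0=p$. We write $r=(r_1,\dots,r_m)$ and $Z=(\theta,p,r)\in\mathcal X=\mathbb R^{nd}$. The invariant distribution is $\mu\propto e^{-H}$, where
$$H=h+\tfrac12|r|^2,\qquad h=U(\theta)+\tfrac12|p|^2 .$$
For strongly convex, sufficiently smooth potentials with Lipschitz gradient, raising the order improves the known complexity bounds [DGIYZ25].

Samplers can also be compared through their empirical measures
$$\pi_t=\frac1t\int_0^t\delta_{Z_v}\,dv,\qquad \pi_t^\theta=\frac1t\int_0^t\delta_{\theta_v}\,dv .$$
A large deviation principle (LDP) says informally that $\mathbb P(\pi_t\approx\nu)=e^{-tI(\nu)+o(t)}$, so a larger rate function $I$ indicates a better sampler. This criterion was applied to non-reversible dynamics in [RS15]. LDPs for the overdamped and underdamped dynamics are available in [Wu01, FS20].

Yao, Ali, Tao and Zhu [YATZ25] developed the criterion for a general family of Langevin dynamics, and gave an LDP for (1.2) with $n=3$. Their theorem is stated for potentials growing like $|\theta|^k$ with $k>1$. Its proof rests on a Lyapunov function, adapted from [GLNW24], that is constructed for $k\le2$. We ask how far the result extends in $k$ and in $n$. For $k>2$ the answer depends on the number
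$$q=\frac{(n-2)(k-2)}{k}.\tag{1.3}$$

The reason is slow dissipation. At energy $h$ the position oscillates with frequency $\omega\approx h^{1/2-1/k}$. Each auxiliary variable reduces the amplitude of this oscillation by a factor $\omega$ before it reaches the friction. Energy is therefore lost at rate $h\omega^{-2m}=h^{1-q}$.

Hairer and Mattingly [HM09] identified this mechanism in chains of pinned oscillators. They predicted the dissipation rate for chains of any length, proposed a one-dimensional model for the energy, and proved that compactness of the resolvent and the spectral gap can fail. Related results for rotors appear in [CP17, CEW17]. These works do not treat large deviations. Sublinear speeds are known for unbounded observables of the Ornstein–Uhlenbeck process [Fer24]. Here they occur for bounded observables, even when the target is strongly log-concave.

Our contributions, all for $k>2$, are the following.

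- **Below the threshold.** If $q<1$, we prove the LDP in every dimension under the growth assumption of [YATZ25], with weights $H^s$ for $s<1-q$ (Theorem 2.1). This covers $n=3$ for every $k>2$.
- **Optimality.** For product targets that are regular at infinity, neither the condition $q<1$ nor the exponent $1-q$ can be improved. Outside this range no LDP with speed $t$ holds, with any rate function (Theorem 2.2).
- **Exact rates beyond the threshold.** For the same targets we prove full LDPs on the space of sub-probability measures, with speed $t$ when $q=1$ (Theorem 2.3) and speed $t^{1/q}$ when $q>1$ (Theorem 2.4). The main tool is a corrected energy whose drift and variance are computed exactly to leading order (Proposition 2.2).
- **Comparison.** For these targets and $q>1$, the dynamics (1.2) is infinitely worse than (1.1) by the large deviation criterion, for every choice of its parameters (Corollary 3.2).

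Section 2 states the main results, Section 3 compares the dynamics, and Section 4 concludes. Appendix A collects notation, Appendix B contains the proofs, and Appendix C contains three technical lemmas.

## 2 Main Results

### 2.1 Preliminary

Throughout, the parameters of (1.2) and the initial point $Z_0=z$ are arbitrary and fixed. We denote the generator by $\mathcal L$ and set
$$\Gamma(f)=\alpha|\nabla_{r_m}f|^2,\qquad \sigma=\tfrac12-\tfrac1k ,$$
so that $q=2m\sigma$. Let $\mathscr S$ be the space of smooth functions whose derivatives of all orders grow at most polynomially. The first assumption is [YATZ25, Assumption 2.6] with $k>2$.

**Assumption 2.1** (Growth). $U\in\mathscr S$, and there are $k>2$ and $c,C>0$ such that, for large $|\theta|$,
$$c|\theta|^k\le U(\theta)\le C|\theta|^k,\qquad \theta\cdot\nabla U(\theta)\ge c|\theta|^k,\qquad|\nabla U(\theta)|\le C|\theta|^{k-1}.$$

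**Assumption 2.2** (Regular product target). $U(\theta)=\sum_{i=1}^dU_1(\theta_i)$ with $U_1\in C^\infty(\mathbb R)$. There are $k>2$ and $a_0>0$ such that, as $|x|\to\infty$,
$$xU_1'(x)/|x|^k\to a_0,\qquad U_1^{(j)}(x)=O(|x|^{k-j})\quad\text{for every }j\ge0 .$$

Assumption 2.2 implies Assumption 2.1 and requires no convexity. It holds for every polynomial $U_1$ of even degree $k\ge4$ with positive leading coefficient, and for $U_1(x)=(1+x^2)^{k/2}$ with any real $k>2$. Adding a constant, we take $U\ge1$ and $U_1\ge1$.

An LDP with speed $a_t$ and rate function $J$ means that $\liminf a_t^{-1}\log\mathbb P(\pi_t\in O)\ge-\inf_OJ$ for measurable open sets $O$, and $\limsup a_t^{-1}\log\mathbb P(\pi_t\in F)\le-\inf_FJ$ for measurable closed sets $F$. The rate function is *good* if its level sets are compact.

For continuous $\kappa\ge1$, the $\tau^\kappa$-topology on $\mathcal P_\kappa=\{\nu:\nu(\kappa)<\infty\}$ is generated by the maps $\nu\mapsto\nu(f)$ with $f$ measurable and $|f|\le C\kappa$. We write $\mathcal M(\mathcal X)$ for the sub-probability measures with the vague topology. This space is compact and metrizable.

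The Donsker–Varadhan functional is
$$I(\nu)=\sup_u\int-\frac{\mathcal Lu}{u}\,d\nu,\tag{2.1}$$
where $u$ ranges over the domain of the generator on $C_b(\mathcal X)$, with $\inf u>0$.

Our rates involve one constant. Let $x(t)=\sum_l\hat x_le^{il\Omega t}$ be a periodic solution of $\ddot x=-a_0|x|^{k-2}x$ with energy $\frac12\dot x^2+\frac{a_0}k|x|^k=1$ and period $2\pi/\Omega$. Define
$$D_0=\alpha\gamma_1^2\cdots\gamma_m^2\sum_{l\ne0}\frac{|\hat x_l|^2}{(l\Omega)^{2m-2}},\qquad \bar D(y)=D_0\,y^{1-q}.\tag{2.2}$$

Finally, let $\mathcal R$ be the map that fixes $\theta$ and sends $r_j$ to $(-1)^{j+1}r_j$ for $0\le j\le m$.

**Lemma 2.1** (Hypoellipticity and controllability). *Under Assumption 2.1, the dynamics (1.2) is non-explosive, satisfies Hörmander's condition, and is controllable between any two points in any time. It has a smooth positive transition density, and $\mu$ is its only invariant probability measure. The time reversal of the stationary process has the law of $\mathcal RZ$.*

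*Proof.* See Appendix B.1.

### 2.2 Main Results

#### 2.2.1 Below the threshold

Set $y_{-1}=H^{(1-q)/2}$ and $y_j=H^{-(m-j)\sigma}|r_j|$ for $0\le j\le m$. Let $Y=\sum_{j=-1}^my_j^2$, so that $Y\ge H^{1-q}$.

**Proposition 2.1** (Lyapunov condition). *Under Assumption 2.1 there is a smooth function $V=H+O(H^{1-\sigma})$ with $|\nabla_{r_m}V|\le CH^{1/2}$ such that, for all $\eta\in[0,\frac12]$,*
$$cY-C\le-\mathcal LV-\eta\Gamma(V)\le CY+C .$$

*Proof.* See Appendix B.2.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds and $q<1$. Let $\kappa=H^s$ with $0\le s<1-q$. Then $\pi_t$ satisfies an LDP with speed $t$ in the $\tau^\kappa$-topology, with a good rate function that vanishes only at $\mu$.*

*Proof.* See Appendix B.3.

#### 2.2.2 Failure of the principle

The remaining results rest on the next proposition. Here $\langle\cdot\rangle$ is the time average over the orbit of $\ddot\theta=-U'(\theta)$ with energy $h$.

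**Proposition 2.2** (Corrected energy). *Suppose that $d=1$ and Assumption 2.2 holds. There are smooth functions $G(\theta,p,r)$ and $g(\theta,p)=O(h^{(1-q)/2})$, defined for large $h$, such that $\alpha\langle g^2\rangle=(1+o(1))\bar D(h)$ and*
$$G=h+o(h),\qquad \mathcal LG=-(1+o(1))\bar D(h),\qquad \partial_{r_m}G=g+o(h^{(1-q)/2}).$$
*These estimates hold as $h\to\infty$, uniformly on $\{|r|^2\le Rh\}$ for each $R$.*

*Proof.* See Appendix B.4.

Thus $G$ behaves like a diffusion with drift $-\bar D$ and variance $2\bar D$. When $q>1$, that drift is far smaller than the terms of order one in $\mathcal LH=\alpha(1-r_m^2)$. The proposition shows that these terms average out to the required precision.

**Theorem 2.2.** *Suppose that Assumption 2.2 holds, and let $\kappa\ge1$ be continuous.*

*(i) If $q\ge1$, then $\pi_t$ satisfies no LDP with speed $t$, in the weak topology or in the $\tau^\kappa$-topology.*

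*(ii) If $q<1$, and either $\kappa\ge c|\theta|^{k(1-q)}$ or $\kappa\ge c|p|^{2(1-q)}$ for some $c>0$, then $\pi_t$ satisfies no LDP with speed $t$ in the $\tau^\kappa$-topology.*

*In both statements the rate function is arbitrary and need not be good.*

*Proof.* See Appendix B.5.

**Remark 2.1.** For $n=3$ we have $1-q=2/k$. Theorem 2.1 then allows position exponents below $2$ and momentum exponents below $4/k$, and Theorem 2.2 shows that both bounds are sharp. So when $k>2$, the range $[0,2)$ of momentum exponents stated in [YATZ25, Theorem 2.7] has to be reduced to $[0,4/k)$.

#### 2.2.3 At the threshold

**Theorem 2.3.** *Suppose that Assumption 2.2 holds and $q=1$. Then $\pi_t$ satisfies an LDP on $\mathcal M(\mathcal X)$ with speed $t$ and good rate function*
$$J\big((1-s)\nu\big)=(1-s)\,I(\nu)+\frac{D_0}{4}\,s ,$$
*where $\nu$ is a probability measure, $s\in[0,1]$, and $0\cdot\infty=0$.*

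*Proof.* See Appendix B.6.

#### 2.2.4 Above the threshold

For $q>1$ define
$$\ell=\int_0^1\sqrt{1-x^{q-1}}\,dx,\qquad C_*=q\Big(\frac{\ell}{q-1}\Big)^{1-1/q}\Big(\frac{D_0}{4}\Big)^{1/q}.\tag{2.3}$$
Let $S_t(K)=\int_0^t\mathbf 1\{H(Z_v)\ge K\}\,dv$ be the time spent above energy $K$.

**Proposition 2.3** (Time at high energy). *Suppose that Assumption 2.2 holds and $q>1$. For every $s\in(0,1)$ and every $K$,*
$$\liminf_{t\to\infty}t^{-1/q}\log\mathbb P(S_t(K)\ge st)\ge-C_*s^{1/q}.$$
*Moreover,*
$$\lim_{K\to\infty}\limsup_{t\to\infty}t^{-1/q}\log\mathbb P(S_t(K)\ge st)\le-C_*s^{1/q}.$$

*Proof.* See Appendix B.7.

**Theorem 2.4.** *Suppose that Assumption 2.2 holds and $q>1$. Then $\pi_t$ satisfies an LDP on $\mathcal M(\mathcal X)$ with speed $t^{1/q}$ and good rate function*
$$J(\nu)=\begin{cases}C_*s^{1/q}&\text{if }\nu=(1-s)\mu\text{ with }s\in[0,1],\\+\infty&\text{otherwise.}\end{cases}$$
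*The same holds for $\pi_t^\theta$ on $\mathcal M(\mathbb R^d)$, with $\mu_\theta$ in place of $\mu$.*

*Proof.* See Appendix B.8.

This rate function is not convex and does not depend on $d$. Its value is attained by a single excursion of one coordinate to an energy of order $t^{1/q}$.

## 3 Comparisons

We first compare the orders with one another.

**Corollary 3.1.** *Fix $d\ge1$, $n\ge3$ and $k>2$. The LDP with speed $t$ in the weak topology holds for every potential satisfying Assumption 2.1 with exponent $k$ if and only if $(n-2)(k-2)<k$. If $U$ satisfies Assumption 2.2 and $U_1$ is a polynomial, it holds if and only if $n=3$.*

Next we compare (1.2) with the overdamped dynamics, on an event that involves only the position.

**Corollary 3.2.** *Suppose that Assumption 2.2 holds. Let $O\subset\mathbb R^d$ be a nonempty bounded open set with Lebesgue-null boundary, let $s\in(0,1)$, and put*
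$$\mathsf p(t)=\mathbb P\big(\pi_t^\theta(O)\le(1-s)\mu_\theta(O)\big).$$
*For the overdamped dynamics, and for (1.2) with $q<1$, there is $c>0$ such that $\mathsf p(t)\le e^{-ct}$ for large $t$. For (1.2) with $q>1$,*
$$\mathsf p(t)=\exp\big(-(C_*s^{1/q}+o(1))\,t^{1/q}\big).$$

*Proof of both corollaries.* See Appendix B.9.

The parameters of (1.2) enter only through $D_0$, so tuning them cannot restore exponential decay. The first polynomial cases are as follows.

| | $k=4$ | $k=6$ | $k=8$ |
|---|---|---|---|
| $n=3$ | usual LDP | usual LDP | usual LDP |
| $n=4$ | critical | speed $t^{3/4}$ | speed $t^{2/3}$ |
| $n=5$ | speed $t^{2/3}$ | speed $t^{1/2}$ | speed $t^{4/9}$ |

For example, take the strongly convex potential $U_1(x)=x^2/2+x^6/6$ and $n=5$. Then $q=2$ and $\log\mathsf p(t)\sim-\sqrt{2D_0st/3}$.

## 4 Concluding Remarks

For superquadratic potentials, the large deviation theory of third-order Langevin dynamics extends to order $n$, over the whole growth class, exactly when $(n-2)(k-2)<k$. For regular product targets we found the speed and the rate function at and beyond this threshold.

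The results concern continuous time. The exact rates use the periodicity of one-dimensional Hamiltonian motion. We do not determine the speed for coupled potentials with $q\ge1$, where the motion at high energy may be chaotic.

## References

[AKN06] V. I. Arnold, V. V. Kozlov and A. I. Neishtadt. *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed. Springer, 2006.

[BJV91] J. R. Baxter, N. C. Jain and S. R. S. Varadhan. Some familiar examples for which the large deviation principle does not hold. *Comm. Pure Appl. Math.* 44, 1991.

[CEW17] N. Cuneo, J.-P. Eckmann and C. E. Wayne. Energy dissipation in Hamiltonian chains of rotators. *Nonlinearity* 30, 2017.

[CP17] N. Cuneo and C. Poquet. On the relaxation rate of short chains of rotors interacting with Langevin thermostats. *Electron. Commun. Probab.* 22, 2017.

[DGIYZ25] T. Dang, M. Gürbüzbalaban, M. R. Islam, N. Yao and L. Zhu. High-order Langevin Monte Carlo algorithms. arXiv:2508.17545.

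[DV76, DV83] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, III and IV. *Comm. Pure Appl. Math.* 29, 1976, and 36, 1983.

[DZ98] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[EK86] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[Fer24] G. Ferré. Heavy tailed large deviations for time averages of diffusions: the Ornstein–Uhlenbeck case. arXiv:2402.16992.

[FS20] G. Ferré and G. Stoltz. Large deviations of empirical measures of diffusions in weighted topologies. *Electron. J. Probab.* 25, 2020. We use the numbering of arXiv:1906.09411.

[GLNW24] A. Guillin, D. Lu, B. Nectoux and L. Wu. Generalized Langevin and Nosé–Hoover processes absorbed at the boundary of a metastable domain. arXiv:2403.17471.

[HM09] M. Hairer and J. C. Mattingly. Slow energy dissipation in anharmonic oscillator chains. *Comm. Pure Appl. Math.* 62, 2009.

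[MMWBJ21] W. Mou, Y.-A. Ma, M. J. Wainwright, P. L. Bartlett and M. I. Jordan. High-order Langevin diffusion yields an accelerated MCMC algorithm. *J. Mach. Learn. Res.* 22, 2021.

[Mon23] P. Monmarché. Almost sure contraction for diffusions on $\mathbb R^d$. Application to generalized Langevin diffusions. *Stochastic Process. Appl.* 161, 2023.

[RS15] L. Rey-Bellet and K. Spiliopoulos. Irreversible Langevin samplers and variance reduction: a large deviations approach. *Nonlinearity* 28, 2015.

[Vil09] C. Villani. Hypocoercivity. *Mem. Amer. Math. Soc.* 202, 2009.

[Wu01] L. Wu. Large and moderate deviations and exponential convergence for stochastic damping Hamiltonian systems. *Stochastic Process. Appl.* 91, 2001.

[YATZ25] N. Yao, P. Ali, X. Tao and L. Zhu. Accelerating Langevin Monte Carlo sampling: a large deviations analysis. arXiv:2503.19066.

## Appendix A. Notations

The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. The transition kernel is $P_t$.

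Under Assumption 2.2, the $d$ coordinates of $Z$ are independent and each solves (1.2) with $d=1$. The rest of this appendix concerns that case.

Write $\partial_j=\partial/\partial r_j$, so that $\partial_0=\partial_p$. Then $\mathcal L=X_0+\mathcal L_1$ and $\mathcal L_1=X_1+\mathcal L_S$, where
$$X_0=p\,\partial_\theta-U'\partial_p,\qquad X_1=\sum_{j=1}^m\gamma_j(r_j\partial_{j-1}-r_{j-1}\partial_j),\qquad\mathcal L_S=\alpha(\partial_m^2-r_m\partial_m).$$
We also write
$$\mathcal L_1=\gamma_1(r_1\partial_p-p\,\partial_1)+\mathcal L_b,\qquad\mathcal L_b=Ar\cdot\nabla_r+\alpha\partial_m^2 .$$
The $m\times m$ matrix $A$ is tridiagonal and satisfies $A+A^\top=-2\alpha e_me_m^\top$. An eigenvector with $v_m=0$ would vanish, so all eigenvalues of $A$ have negative real part.

For $h$ larger than some $h_0$, the level set of $h$ in the $(\theta,p)$-plane is a single periodic orbit of $X_0$, with period $T(h)$. The average $\langle f\rangle$ over this orbit is taken with $r$ fixed. If $\langle f\rangle=0$, then $X_0^{-1}f$ denotes the solution of $X_0F=f$ with $\langle F\rangle=0$.

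## Appendix B. Technical Proofs

Lemma C.1 is used to prove Proposition 2.2. That proposition gives Lemmas C.2 and C.3, which are used from Appendix B.5 onwards.

### B.1 Proof of Lemma 2.1

Non-explosion follows from $\mathcal LH\le\alpha d$. Successive brackets of $\nabla_{r_m}$ with the drift give the directions $r_{m-1},\dots,r_0,\theta$, so Hörmander's condition holds and the transition density $\mathsf k_t$ is smooth.

In the controlled system, the equations express $p,r_1,\dots,r_m$ and the control through derivatives of $\theta$. The map from $(\theta,\dot\theta,\dots,\theta^{(n-1)})$ to the state is a bijection. A smooth curve $\theta$ with prescribed derivatives at its two ends therefore joins any two states.

Integration by parts shows that the adjoint of $\mathcal L$ in $L^2(\mu)$ is $\mathcal L$ conjugated by $\mathcal R$. This gives the invariance of $\mu$ and the statement on time reversal, that is,
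$$e^{-H(z)}\mathsf k_t(z,z')=e^{-H(z')}\mathsf k_t(\mathcal Rz',\mathcal Rz).$$
By the support theorem, $\{\mathsf k_t(z,\cdot)>0\}$ is open and dense. By the last identity, so is $\{\mathsf k_t(\cdot,z')>0\}$. Hence $\mathsf k_{2t}(z,z')>0$, and the invariant probability measure is unique. ∎

### B.2 Proof of Proposition 2.1

We add cross terms as in hypocoercivity [Vil09], with weights that depend on the energy. Put
$$A_0=H^{-q}\,\theta\cdot p,\qquad A_j=H^{-2(m-j+1)\sigma}\,r_{j-1}\cdot r_j\quad(1\le j\le m),$$
and
$$V=H+\sum_{j=0}^m\delta_jA_j,\qquad\delta_j=\Lambda^{j^2-(m+1)^2},$$
where $\Lambda>1$ is chosen below. Note that $\delta_{m+1}=1$. Since $|\theta|\le CH^{1/2-\sigma}$, each $A_j$ is $O(H^{1-\sigma})$.

In this proof, $\mathrm{Err}$ denotes a quantity bounded by $C(1+H^{-\sigma}Y)$. We have $\mathcal LH=\alpha(d-y_m^2)$ and $\Gamma(H)=\alpha y_m^2$. Hence all terms of $\mathcal LA_j$ in which a derivative falls on the power of $H$ are $\mathrm{Err}$.

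For $2\le j<m$,
$$\mathcal L(r_{j-1}\cdot r_j)=-\gamma_j|r_{j-1}|^2-\gamma_{j-1}r_{j-2}\cdot r_j+\gamma_j|r_j|^2+\gamma_{j+1}r_{j-1}\cdot r_{j+1}.$$
For $j=m$ the last term is replaced by $-\alpha r_{m-1}\cdot r_m$. For $j=1$ the second term is replaced by $-\nabla U\cdot r_1$, and $|\nabla U|\le CH^{1/2+\sigma}$. After multiplication by the weight, the last two terms are $\mathrm{Err}$. In all cases,
$$\mathcal LA_j\le-\gamma_jy_{j-1}^2+Cy_{j-2}y_j+\mathrm{Err}\qquad(1\le j\le m).$$

Next, $\mathcal L(\theta\cdot p)=|p|^2-\theta\cdot\nabla U+\gamma_1\theta\cdot r_1$ and $\theta\cdot\nabla U\ge c(H-\frac12|p|^2-\frac12|r|^2)-C$. Therefore
$$\mathcal LA_0\le-cy_{-1}^2+Cy_0^2+\mathrm{Err}.$$
Finally, $\nabla_{r_m}V=(1+O(H^{-\sigma}))r_m+\delta_mH^{-2\sigma}r_{m-1}$. This gives $|\nabla_{r_m}V|\le CH^{1/2}$ and $\Gamma(V)=\alpha y_m^2+\mathrm{Err}$.

Adding these estimates, we obtain for $\eta\le\frac12$, with $c,C$ independent of $\Lambda$,
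$$\mathcal LV+\eta\Gamma(V)\le-c\sum_{j=0}^{m+1}\delta_jy_{j-1}^2+C\delta_0y_0^2+C\sum_{j=1}^m\delta_jy_{j-2}y_j+\mathrm{Err}.$$
We have $\delta_0=\delta_1/\Lambda$ and $\delta_j=\sqrt{\delta_{j-1}\delta_{j+1}}/\Lambda$. For large $\Lambda$, the two positive terms are therefore absorbed by the negative sum. The error $H^{-\sigma}Y$ is absorbed for large $H$. This proves the lower bound in the proposition. The upper bound holds because every term above is $O(1+Y)$. ∎

### B.3 Proof of Theorem 2.1

We apply [FS20, Theorem 1]. It gives the stated conclusion for a diffusion with coefficients in $\mathscr S$ that satisfies Hörmander's condition and is controllable, provided there are $C^2$ functions $W,\mathscr W\ge1$ with the following properties.

1. $W$ and $\Psi=-\mathcal LW/W$ have compact level sets.
2. $\mathscr W^2\le CW$, and $\Psi'=-\mathcal L\mathscr W/\mathscr W$ satisfies $c\Psi-C\le\Psi'\le\frac12\Psi+C$.
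3. $\kappa\in\mathscr S$, and $\Psi/\kappa$ has compact level sets. Either $\kappa$ is bounded, or it has compact level sets and $\mathcal L(\kappa W)\le C\kappa W$.

Add a constant to $V$ so that $V\ge0$, and take $W=e^{V/2}$ and $\mathscr W=e^{\varepsilon V}$. Since $-e^{-\eta V}\mathcal Le^{\eta V}=\eta(-\mathcal LV-\eta\Gamma(V))$, Proposition 2.1 gives properties 1 and 2 for small $\varepsilon$. It also gives $\Psi\ge cH^{1-q}-C$, so $\Psi/\kappa\to\infty$ at infinity.

Both $\mathcal L\kappa/\kappa$ and $\nabla_{r_m}\log\kappa\cdot\nabla_{r_m}V$ are bounded. Hence $\mathcal L(\kappa W)/(\kappa W)\le-\Psi+C\le C$, which completes property 3. ∎

### B.4 Proof of Proposition 2.2

We use the classes $S^a$ and $\mathcal S^a$, and the functions $g$ and $D=\alpha\langle g^2\rangle$, of Lemma C.1. All functions below are smooth on $\{h>h_0\}$ and polynomial in $r$.

**Step 1: a sequence of correctors.** Let $G_0=h$. We claim that there are unique $G_1,G_2,\dots$ and functions $b_0,b_1,\dots$ of $h$ alone such that
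$$X_0G_{j+1}+\mathcal L_1G_j=b_j(h),\qquad\langle G_{j+1}\rangle|_{r=0}=0\qquad(j\ge0).\tag{B.1}$$
We also claim that $G_j$, $\mathcal L_1G_j$ and $b_j$ belong to $\mathcal S^{1-j\sigma}$.

Equation (B.1) can be solved for $G_{j+1}$ exactly when $\langle\mathcal L_1G_j\rangle=b_j(h)$. For $j=0$ this holds with $b_0=0$, since $\mathcal L_1h=\gamma_1r_1p$. Suppose that it holds for $j$. Then
$$G_{j+1}=\tilde G+\bar G(h,r),\qquad\tilde G=X_0^{-1}(b_j-\mathcal L_1G_j),\qquad\bar G(h,0)=0 .$$
Since $\partial_p\bar G=p\,\partial_h\bar G$ and $\langle p\rangle=0$, we have $\langle\mathcal L_1\bar G\rangle=\mathcal L_b\bar G$. The next solvability condition is therefore
$$\mathcal L_b\bar G=b_{j+1}(h)-\langle\mathcal L_1\tilde G\rangle .$$

The operator $\mathcal L_b$ is block triangular with respect to the degree in $r$. In degree $N\ge1$ its eigenvalues are sums of $N$ eigenvalues of $A$, so they are nonzero. Thus $\mathcal L_b$ is invertible modulo constants, and its inverse does not raise the degree. This determines $\bar G$ and $b_{j+1}$ uniquely. Lemma C.1(i) and (ii) give the stated classes by induction.

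**Step 2: the first correctors do not involve the noise.** We show that
$$\partial_mG_j=0\quad(j<m),\qquad\partial_mG_m=g.\tag{B.2}$$
We construct these correctors a second time, by the Lie series method of Hamiltonian averaging [AKN06].

Add one variable $r_{m+1}$, with $\gamma_{m+1}=1$. Let $X_1^+$ and $H^+$ be the corresponding extensions of $X_1$ and $H$. On formal power series in $\varepsilon$, consider the constant Poisson bracket
$$\{f,\tilde f\}=\partial_\theta f\,\partial_p\tilde f-\partial_pf\,\partial_\theta\tilde f+\varepsilon\sum_{j=1}^{m+1}\gamma_j(\partial_{j-1}f\,\partial_j\tilde f-\partial_jf\,\partial_{j-1}\tilde f).$$
Then $\{f,H^+\}=(X_0+\varepsilon X_1^+)f$. Let $\mathcal A$ be the algebra of series $\sum_j\varepsilon^jf_j$ in which $f_j$ does not depend on $r_i$ for $i>j$.

Change variables to $w_1=r_1+\varepsilon\gamma_1\theta$ and $w_j=r_j$ for $j\ge2$. The algebra $\mathcal A$ has the same description in the new variables. The $w_j$ have zero bracket with $\theta$ and $p$, and the only nonzero brackets among them are $\{w_{j-1},w_j\}=\varepsilon\gamma_j$ and their opposites. Put $N=\frac12|w|^2$. Then $\{\mathcal A,\mathcal A\}\subset\mathcal A$, and $f\mapsto\{f,N\}$ maps $\mathcal A$ into itself and raises the order in $\varepsilon$ by one. Moreover,
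$$H^+=N+K,\qquad K=h-\varepsilon\gamma_1\theta w_1+\tfrac12\varepsilon^2\gamma_1^2\theta^2\in\mathcal A .$$

For $j=1,\dots,m+1$ in turn, apply the Poisson automorphism $\exp\{\cdot,\chi\}$ with
$$\chi=\varepsilon^jX_0^{-1}(K_j-\langle K_j\rangle)\in\mathcal A .$$
Here $K_j$ is the current coefficient of $\varepsilon^j$ in $K$, and averages are taken with $w$ fixed. This automorphism preserves $\mathcal A$ and $N+\mathcal A$. It adds $\{h,\chi\}+O(\varepsilon^{j+1})=-X_0\chi+O(\varepsilon^{j+1})$ to $N+K$. So it replaces $K_j$ by $\langle K_j\rangle$ and leaves the lower orders unchanged.

The composition $\mathcal T$ of these maps satisfies $\{h,\mathcal TH^+\}=O(\varepsilon^{m+2})$. Hence $\mathbf G'=\mathcal T^{-1}h$ belongs to $\mathcal A$, has leading term $h$, and satisfies $\{\mathbf G',H^+\}=O(\varepsilon^{m+2})$.

Return to the variables $r$. These three properties are preserved if we replace $\mathbf G'$ by $\mathbf G'-\varepsilon^jf(\mathbf G')$, where $j\ge1$ and $f(\mathbf G')$ is defined by Taylor expansion at $h$. Doing this for $j=1,\dots,m$, we arrange that $\langle G'_j\rangle|_{r=0}=0$ for these $j$. The coefficients satisfy
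$$X_0G'_j+X_1^+G'_{j-1}=0\qquad(1\le j\le m+1).\tag{B.3}$$

Put $g_j=\partial_jG'_j$, so that $g_0=p$. As $G'_{j-1}$ does not depend on $r_j,r_{j+1},\dots$, applying $\partial_j$ to (B.3) gives $X_0g_j=-\gamma_jg_{j-1}$. Hence $\langle g_j\rangle=0$ for $j\le m$, and $g_m=g$.

For $j<m$ we have $X_1^+G'_j=\mathcal L_1G'_j$, so the $G_j'$ satisfy (B.1) for $j<m$, with $b_j=0$. Also
$$\mathcal L_1G'_m=X_1^+G'_m-(r_{m+1}+\alpha r_m)g$$
has average zero by (B.3). The uniqueness argument of Step 1 now gives $G_j=G_j'$ for $j\le m$. This proves (B.2).

**Step 3: the invariant measure determines the drift.** Let $\mathbf G=\sum_j\varepsilon^jG_j$ and $f\in C_c^\infty(h_0,\infty)$. The coefficients of the formal series $f(\mathbf G)$ are polynomials in $r$ and have compact support in $(\theta,p)$. Both $X_0$ and $\mathcal L_1$ map such functions to functions of $\mu$-mean zero. Applying $\varepsilon^{-1}X_0+\mathcal L_1$ to $f(\mathbf G)$ and using (B.1), we obtain, order by order in $\varepsilon$,
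$$\int\Big[f'(\mathbf G)\sum_j\varepsilon^jb_j(h)+\alpha f''(\mathbf G)(\partial_m\mathbf G)^2\Big]d\mu=0 .$$
By (B.2), $(\partial_m\mathbf G)^2=\varepsilon^{2m}g^2+O(\varepsilon^{2m+1})$. Under $\mu$, the density of $h$ on $(h_0,\infty)$ is proportional to $T(h)e^{-h}$.

Let $j<2m$, and suppose that $b_0,\dots,b_{j-1}$ vanish. The coefficient of $\varepsilon^j$ gives $\int f'b_jTe^{-h}\,dh=0$ for all $f$. So $b_jTe^{-h}$ is constant. The constant is zero because $b_jT$ grows at most polynomially. Hence $b_j=0$ for all $j<2m$.

The coefficient of $\varepsilon^{2m}$ then gives $\int(f'b_{2m}+f''D)Te^{-h}\,dh=0$. In the same way, $b_{2m}Te^{-h}=(DTe^{-h})'$. Therefore
$$b_{2m}=-D+(DT)'/T=-D+O(h^{-q}).$$

**Step 4: truncation.** Let $G=\sum_{j=0}^{2m+1}G_j$. Then $\mathcal LG=b_{2m}+\mathcal L_1G_{2m+1}$, and the last term belongs to $\mathcal S^{1-q-\sigma}$. Also $G-h\in\mathcal S^{1-\sigma}$, and $\partial_mG-g\in\mathcal S^{(1-q)/2-\sigma}$ by (B.2). An element of $\mathcal S^a$ is $O(h^a)$ on $\{|r|^2\le Rh\}$. Together with Lemma C.1(iii), this proves the proposition. ∎

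### B.5 Proof of Theorem 2.2

In the spirit of [BJV91], we construct a closed set that violates the upper bound.

Let $\mathcal T_\kappa$ be the topology on $\mathcal P_\kappa$ in which $\nu_i\to\nu$ means that $\kappa\nu_i\to\kappa\nu$ weakly. It is metrizable, it is coarser than $\tau^\kappa$, and for $\kappa=1$ it is the weak topology. Suppose that an LDP with speed $t$ and some rate function $J$ holds in $\mathcal T_\kappa$ or in $\tau^\kappa$.

**Step 1: $J(\nu)=\infty$ if $\nu$ is carried by a compact Lebesgue-null set.** Fix $\Lambda>0$. The transition density is locally bounded, so this set has an open neighbourhood $O$ with $\sup_{z'\in O}P_1(z',O)\le e^{-\Lambda}$. Apply the Markov property along each skeleton $v,v+1,v+2,\dots$, and then Jensen's inequality in $v\in[0,1)$. For integer $t$ this gives
$$\mathbb E\exp\Big(\Lambda\int_0^t\mathbf 1_O(Z_v)\mathbf 1_O(Z_{v+1})\,dv\Big)\le2^t .$$
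If $\pi_t(O)>3/4$, the integral is at least $t/2-1$. The set $\{\nu':\nu'(O)>3/4\}$ is an open neighbourhood of $\nu$. So the lower bound of the LDP forces $J(\nu)\ge\Lambda/2-\log2$, and $\Lambda$ is arbitrary.

**Step 2: escape at a linear cost.** Apply Lemma C.3 to the first coordinate, with
$$\varphi\equiv1,\qquad v_*=1,\qquad\delta=\tfrac12,\qquad E=\varepsilon t^{1/\max(q,1)} .$$
For a small fixed $\varepsilon$ and large $t$, the excursion ends before time $t$ and has probability at least $e^{-Ct}$. We claim that on this event
$$\pi_t\big(\kappa\mathbf 1_{\{H\ge E/2\}}\big)\ge c,\tag{B.4}$$
with $c$ independent of $t$.

If $q\ge1$, this holds because the excursion lasts $\varepsilon^qt$. If $q<1$, let $f$ be $U_1(\theta_1)$ or $p_1^2$, according to the hypothesis on $\kappa$. During the excursion $f\le CE$, so $\kappa\ge cf^{1-q}\ge cE^{-q}f$. By Lemma C.1(iii) and (iv), the integral of $f$ over the excursion is at least $cE^{1+q}$. The integral of $\kappa$ is therefore at least $cE=c\varepsilon t$, which proves (B.4).

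**Step 3: the closed set.** For each large integer $t$, choose a compact set of paths on $[0,t]$ that lies in the event of Step 2 and carries half of its probability. We may require the $(\theta,p)$-component of these paths to be $C^1$, since this holds almost surely.

Their empirical measures form a $\mathcal T_\kappa$-compact set $F_t$. Each of these measures is carried by a compact null set, so $J=\infty$ on $F=\bigcup_tF_t$.

If $\nu_i$ converges in $\mathcal T_\kappa$, the measures $\kappa\nu_i$ are tight. By (B.4), the sequence then meets only finitely many of the sets $F_t$. Hence $F$ is closed. But $\mathbb P(\pi_t\in F)\ge\frac12e^{-Ct}$ for large integers $t$, which contradicts the upper bound. ∎

### B.6 Proof of Theorem 2.3

Since $\mathcal M(\mathcal X)$ is compact, it is enough to prove matching upper and lower bounds on small neighbourhoods of each point. The rate function is then lower semicontinuous, hence good.

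**Upper bound.** Let $\bar W$ be the sum, over the $d$ coordinates, of the function $W$ of Lemma C.2. For every $\eta>0$, that lemma gives $\mathcal L\bar W\le C_\eta-(D_0/4-\eta)\bar W$.

Take $u_0$ as in (2.1), and put $u=u_0+\varepsilon\bar W$. The function $-\mathcal Lu/u$ is continuous, and its lower limit at infinity is at least $D_0/4$. Therefore
$$\Lambda_\varepsilon(\nu)=\nu(-\mathcal Lu/u)+\big(1-\nu(\mathcal X)\big)D_0/4$$
is lower semicontinuous on $\mathcal M(\mathcal X)$.

The process $u(Z_t)e^{t\Lambda_\varepsilon(\pi_t)}$ is a positive local martingale, so $\mathbb Ee^{t\Lambda_\varepsilon(\pi_t)}\le u(z)/\inf u$. This gives the local upper bound with rate $\Lambda_\varepsilon(\nu)$.

As $\varepsilon\to0$, the functions $-\mathcal Lu/u$ are bounded below uniformly and converge pointwise to $-\mathcal Lu_0/u_0$. Fatou's lemma, followed by the supremum over $u_0$, gives the rate $J(\nu)$.

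**Lower bound.** We use the Donsker–Varadhan lower bound [DV76, DV83], which requires no tightness. If the transition density is continuous and positive, then for every probability measure $\nu$, every weak neighbourhood $O$ of $\nu$ and every compact set $\mathcal K$,
$$\liminf_{t\to\infty}t^{-1}\log\inf_{z'\in\mathcal K}\mathbb P_{z'}(\pi_t\in O)\ge-I(\nu).\tag{B.5}$$
This settles $s=0$. The case $s=1$ follows from $s<1$ by taking $\nu=\mu$ and letting $s\to1$.

Let $0<s<1$. Apply Lemma C.3 to the first coordinate, with $\varphi\equiv1$, $\delta=\frac12$, $E=\varepsilon t$ and $v_*=s/\varepsilon$. After a time at most $1+C_0\varepsilon t$, this coordinate spends time $st$ at energy at least $\varepsilon t/2$. The probability of this event is at least $\exp(-(sD_0/4+\varepsilon+o(1))t)$.

At the end of the excursion, the energy of this coordinate is at most $2E$. By Lemma C.2(c), after a further deterministic time at most $C_0\varepsilon t$, it lies in a fixed compact set with conditional probability at least $c_0$. The other coordinates are independent of it. Their laws are tight uniformly in time, because $\mathcal LW\le C-cW$.

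Now apply (B.5) for the remaining time, which is $(1-s-O(\varepsilon))t$. For small $\varepsilon$ and a small neighbourhood $O$, the resulting measure $\pi_t$ lies in any prescribed vague neighbourhood of $(1-s)\nu$. Letting $\varepsilon\to0$ completes the proof. ∎

### B.7 Proof of Proposition 2.3

Put $E=t^{1/q}$. Elementary calculus gives
$$C_*s^{1/q}=\min_{y>0}\Big\{\ell y+\frac s4\bar D(y)\Big\},\qquad\text{attained at }y^q=\frac{(q-1)D_0s}{4\ell}.\tag{B.6}$$
We first take $d=1$.

**Step 1: lower bound.** Let $s<s'<1$, and let $y$ be the minimizer in (B.6) for $s'$. For small $\delta>0$, let $\varphi$ be the smooth path that rises from $\delta$ to $y$ and returns to $\delta$, with
$$\dot\varphi^2=\bar D(\varphi)\big(\bar D(\varphi)-\bar D(y)\big).$$
As $\delta\downarrow0$, its duration $v_*$ increases to
$$\frac{2y^q}{D_0}\int_0^1\frac{x^{q-1}\,dx}{\sqrt{1-x^{q-1}}}=\frac{4\ell y^q}{(q-1)D_0}=s',$$
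where the first equality is an integration by parts. The endpoints of $\varphi$ agree, and $\bar D(\varphi)=\dot\varphi^2/\bar D(\varphi)+\bar D(y)$. So the cost in Lemma C.3 is
$$\mathcal I(\varphi)=\delta+\int_\delta^y\sqrt{1-(x/y)^{q-1}}\,dx+\frac{v_*}4\bar D(y)\le\delta+C_*s'^{1/q}.$$

For small $\delta$ we have $v_*>s$, and the excursion of Lemma C.3 ends before time $t$. With tube radius $\delta/2$, it keeps $H\ge\delta E/2\ge K$ for a time longer than $st$. Let $\delta\to0$, and then $s'\to s$.

**Step 2: two supermartingales.** For the upper bound we use one test function before the energy nears its maximum, and another one afterwards.

Fix a small $\delta>0$. Choose a smooth function $\beta\ge0$, compactly supported in $(0,1)$, such that
$$\beta(x)^2\le(1-\delta)(1-x^{q-1})\ \text{ on }[0,1],\qquad\int\beta\ge(1-\delta)\ell .$$
For $M\ge1$ define
$$F_\pm(0)=0,\qquad F'_\pm(x)=\tfrac12\big(1\pm\beta(x/M)\big).$$
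Then $\delta/4\le F_\pm'\le1-\delta/4$ and $|F_\pm''(x)|\le C/x$, uniformly in $M$. Let $W_+$ be the function of Lemma C.2 built from $F_+$ and an admissible form $Q$. Let $W_-$ be built from $F_-$ and the form $\delta Q/4$.

Put $c_M=(1-\delta)\bar D(M)/4$. For $h\le M$,
$$\bar D(h)F'_\pm(h)\big(1-F'_\pm(h)\big)\ge c_M+\delta\bar D(h)/4 .$$
Lemma C.2(b) thus gives constants $c_1,C_1$, independent of $M$, such that on $\{h\le M\}$
$$\mathcal LW_\pm\le C_1-(c_M+c_1H^{1-q})W_\pm .$$

Set $u_\pm=1+\delta c_MW_\pm/C_1$. By Lemma C.2(a), there is $K$, independent of $M$, such that $c_1\delta H^{1-q}W_\pm\ge C_1$ on $\{H\ge K\}$. It follows that
$$\mathcal Lu_\pm\le c_M\big(\delta-\mathbf 1_{\{H\ge K\}}\big)u_\pm\qquad\text{on }\{h\le M\}.$$
Hence $u_\pm(Z_v)\,e^{c_M(S_v(K)-\delta v)}$ are supermartingales until $h$ reaches $M$.

**Step 3: upper bound.** Fix an integer $i\ge1$, and put $M=i\delta E$ and $M'=M-\delta E$. Let $\tau$ and $\tau'$ be the hitting times of $\{h\ge M'\}$ and $\{h\ge M\}$. We claim that
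$$\frac{u_-}{u_+}(Z_\tau)\le\exp\big(-(1-\delta)\ell M+\delta E+o(E)\big).\tag{B.7}$$
For $i=1$ we have $\tau=0$, so the left side is bounded and (B.7) holds.

For $i\ge2$ and large $t$ we have $h(Z_\tau)=M'$. Since $F_-\ge\delta F_+/4$,
$$\max\{\delta Q/4,F_-\}-\max\{Q,F_+\}\le F_--F_+ .$$
Moreover,
$$(F_+-F_-)(M')=M\int_0^{M'/M}\beta\ge(1-\delta)\ell M-\delta E .$$
As $\log c_M=O(\log E)$, Lemma C.2(a) gives (B.7).

Use the supermartingale with $u_-$ on $[\tau,t]$, then (B.7), and then the supermartingale with $u_+$ on $[0,\tau]$. Since $u_-\ge1$ and $u_+(z)$ is bounded, we get
$$\mathbb P\big(S_t(K)\ge st,\ \tau\le t<\tau'\big)\le\exp\big(-c_M(s-\delta)t-(1-\delta)\ell M+\delta E+o(E)\big).$$
We have $\bar D(M)t=\bar D(i\delta)E$. So by (B.6), the right side is at most
$$\exp\Big(-E\big[(1-\delta)C_*(s-\delta)^{1/q}-\delta-o(1)\big]\Big).$$

Finally, $\mathcal LW\le C$ and Lemma C.2(a) give
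$$\mathbb P\Big(\sup_{v\le t}h(Z_v)\ge N\delta E\Big)\le(W(z)+Ct)\,e^{-N\delta E/2+o(E)} .$$
Choose $N$ with $N\delta\ge2C_*$, and sum over $i\le N$. Since $S_t(K)$ decreases in $K$, letting $\delta\to0$ proves the upper bound for $d=1$.

**Step 4: general $d$.** The lower bound follows by looking at the first coordinate. For the upper bound, $S_t(dK)\le\sum_iS^{(i)}_t(K)$, where $S_t^{(i)}$ refers to coordinate $i$.

Given $\eta>0$, the event $\{S_t(dK)\ge st\}$ is covered by finitely many events $\{S_t^{(i)}(K)\ge s_it\text{ for all }i\}$, with $s_i\in[0,1)$ and $\sum_is_i\ge s-\eta$. Independence and the inequality $\sum_is_i^{1/q}\ge(\sum_is_i)^{1/q}$ complete the proof. ∎

### B.8 Proof of Theorem 2.4

**Upper bound.** By compactness, local bounds suffice. Suppose that $\nu$ is not a multiple of $\mu$. Echeverría's theorem [EK86, Theorem 4.9.17] implies that a probability measure annihilating $\mathcal Lf$ for all $f\in C_c^\infty$ is invariant. By Lemma 2.1, there is therefore $f\in C_c^\infty$ with $\nu(\mathcal Lf)\ne0$.

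By Itô's formula, $t\pi_t(\mathcal Lf)$ is the sum of a bounded term and a continuous martingale with quadratic variation at most $Ct$. Hence some neighbourhood of $\nu$ has probability at most $e^{-ct}$ for large $t$. This is negligible at speed $t^{1/q}$.

Now let $\nu=(1-s)\mu$ with $s>0$, and let $0<\eta<s$. Take $f\in C_c(\mathcal X)$ with $\mathbf 1_{\{H\le K\}}\le f\le1$. The set $\{\nu':\nu'(f)<1-s+\eta\}$ is a neighbourhood of $\nu$, and if $\pi_t$ lies in it then $S_t(K)\ge(s-\eta)t$. Apply Proposition 2.3, and let $K\to\infty$ and then $\eta\to0$.

**Lower bound.** Let $O$ be an open neighbourhood of $(1-s)\mu$. For $s=0$, the upper bound gives $\mathbb P(\pi_t\in O)\to1$. The case $s=1$ follows from $s<1$ by continuity.

For $0<s<1$, choose $\eta>0$ such that $(1-s')\mu\in O$ whenever $|s'-s|\le\eta$. Choose $f\in C_c(\mathcal X)$ with $0\le f\le1$ and $\mu(f)\ge(1-s)/(1-s+\eta)$. Let $F$ be the closed set $\{\nu:\nu(f)\le1-s\}$.

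If $K$ is large, then $S_t(K)\ge st$ implies $\pi_t\in F$. So Proposition 2.3 gives
$$\mathbb P(\pi_t\in F)\ge\exp\big(-(C_*s^{1/q}+o(1))t^{1/q}\big).$$
On the closed set $F\setminus O$ we have $J\ge C_*(s+\eta)^{1/q}$. By the upper bound, $\mathbb P(\pi_t\in F\setminus O)$ is negligible in comparison. This proves the lower bound for $O$.

**The position marginal.** We claim that for all $R,\eta>0$ there is $K'$ such that
$$\mathbb P\big(\pi_t(|\theta|\le R,\ H\ge K')>\eta\big)\le Ce^{-t}\qquad\text{for large }t.\tag{B.8}$$
By a union bound we may take $d=1$. Put $\mathcal Y_t=\int_0^tH\mathbf 1_{\{Q\ge2h\}}\,dv$. Lemma C.2(b) gives $\mathcal LW/W\le C-cH\mathbf 1_{\{Q\ge2h\}}$. Hence $\mathbb P(\mathcal Y_t>C_2t)\le W(z)e^{-t}$ for some constant $C_2$.

Let $\psi$ be smooth, bounded and increasing, with $\psi'\ge1$ on $[-R,R]$. For $K\ge1$,
$$\frac d{dv}\,\frac{\psi(\theta)p}{K+h}=\frac{\psi'(\theta)p^2}{K+h}+O\Big(\frac{|U'(\theta)|+|r_1|}{K+h}\Big).$$
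For large $K$, the first term is at least $\frac12\mathbf 1_{\{|\theta|\le R,\,h\ge K\}}$. The error is $O(K^{-1/k}+K^{-1}H\mathbf 1_{\{Q\ge2h\}})$, because $|r_1|\le Ch^{1/2}$ when $Q<2h$. Integrating on the event $\{\mathcal Y_t\le C_2t\}$ gives
$$\pi_t(|\theta|\le R,\ h\ge K)\le C(t^{-1}+K^{-1/k}).$$
For $K'$ much larger than $K$, the set $\{h\le K,\ H\ge K'\}$ lies in $\{Q\ge2h\}$. On the same event, its $\pi_t$-measure is therefore at most $C_2/K'$. This proves (B.8).

Let $\chi\in C_c(\mathbb R)$ take values in $[0,1]$ and equal $1$ on $[0,1]$. Let $\Pi_K\nu$ be the $\theta$-marginal of $\chi(H/K)\nu$. The maps $\Pi_K$ are vaguely continuous, and on $\{J<\infty\}$ they converge uniformly to the $\theta$-marginal. By (B.8), the measures $\Pi_K\pi_t$ are exponentially good approximations of $\pi_t^\theta$ at speed $t^{1/q}$. These are the hypotheses of the approximate contraction principle [DZ98, Theorem 4.2.23], which gives the LDP for $\pi_t^\theta$. ∎

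### B.9 Proof of Corollaries 3.1 and 3.2

Corollary 3.1 follows from Theorem 2.1, and from Theorem 2.2 with $U_1(x)=(1+x^2)^{k/2}$. For a polynomial we have $k\ge4$, so $q\ge(n-2)/2\ge1$ when $n\ge4$, while $q<1$ when $n=3$.

For Corollary 3.2, let $F=\{\nu:\nu(O)\le(1-s)\mu_\theta(O)\}$. This set is weakly and vaguely closed, and it does not contain $\mu_\theta$.

For (1.2) with $q<1$, the exponential bound follows from Theorem 2.1. For (1.1) it follows from the LDP in [FS20, Section 4.1], whose condition $(1-\eta)|\nabla U|^2-\Delta U\to\infty$ for all $\eta\in(0,1)$ holds under Assumption 2.2.

For $q>1$, apply Theorem 2.4 to $F$ and to its open subset $\{\nu:\nu(\bar O)<(1-s)\mu_\theta(O)\}$. The infimum of the rate function is $C_*s^{1/q}$ on both sets. ∎

## Appendix C. Additional Technical Lemmas

Throughout this appendix, $d=1$ and Assumption 2.2 holds.

### C.1 Averaging over the orbits

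The proof of the next lemma constructs smooth coordinates $(h,\phi)$ on $\{h>h_0\}$, with $\phi\in\mathbb R/2\pi\mathbb Z$. Let $S^a$ be the class of smooth functions $f(h,\phi)$ such that
$$\sup_\phi|(h\partial_h)^if|=O(h^a)\qquad\text{for every }i\ge0 .$$
Let $\mathcal S^a$ consist of the finite sums of terms $f\,r^{\beta}$, where $\beta$ is a multi-index and $f\in S^{a-|\beta|/2}$. Clearly $\mathcal S^a\mathcal S^{a'}\subset\mathcal S^{a+a'}$ and $\partial_j\mathcal S^a\subset\mathcal S^{a-1/2}$ for $j\ge1$.

**Lemma C.1.**

*(i) We have $p\in S^{1/2}$, $U\in S^1$ and $T^{\pm1}\in S^{\mp\sigma}$. The average $\langle\cdot\rangle$ preserves $\mathcal S^a$, and $X_0^{-1}$ maps the elements of $\mathcal S^a$ with average zero into $\mathcal S^{a-\sigma}$.*

*(ii) If $f\in\mathcal S^a$ and $X_0f\in\mathcal S^{a+\sigma}$, then $\partial_pf\in\mathcal S^{a-1/2}$ and $\mathcal L_1f\in\mathcal S^a$.*

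*(iii) The function $g=(-1)^m\gamma_1\cdots\gamma_mX_0^{-m}p$ belongs to $S^{(1-q)/2}$, and $D=\alpha\langle g^2\rangle$ equals $(1+o(1))\bar D(h)$. Also $\langle U\rangle\asymp\langle p^2\rangle\asymp h$.*

*(iv) Let $f\in S^a$ and $\lambda\in C^1[0,v_*]$. Suppose that $h\asymp E$ and $|r|^2\le E$ along a trajectory on $[0,\tau]$, where $\tau\le v_*E^q$. Then*
$$\int_0^\tau\lambda(v/E^q)\,(f-\langle f\rangle)(Z_v)\,dv=O(E^{a+q-\sigma}).$$

*Proof.* Choose an increasing smooth diffeomorphism $\Theta$ of $\mathbb R$ such that $\upsilon(\xi)=2U(\Theta(\xi))-\xi^2$ has compact support. For large $|\xi|$ we have $\Theta'=\xi/U'(\Theta)$. Induction then gives
$$\Theta'(\xi)\asymp(1+|\xi|)^{-2\sigma},\qquad|\Theta^{(j)}(\xi)|\le C_j(1+|\xi|)^{2/k-j}.$$
Define the coordinates by
$$\xi=\sqrt{2h}\sin\phi,\qquad\theta=\Theta(\xi),\qquad p=\zeta\sqrt{2h}\cos\phi,\qquad\zeta=\Big(1-\frac{\upsilon(\xi)}{2h-\xi^2}\Big)^{1/2},$$
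where $\zeta=1$ outside the support of $\upsilon$. In these coordinates $X_0=\varrho^{-1}\partial_\phi$, with $\varrho=\Theta'(\xi)/\zeta$.

(i) On functions of $(h,\xi)$, the operator $h\partial_h$ at fixed $\phi$ acts as $h\partial_h+\frac12\xi\partial_\xi$. So $\zeta^{\pm1}\in S^0$, $\theta\in S^{1/k}$, $p\in S^{1/2}$ and $U=h-p^2/2\in S^1$. Since $2\sigma<1$,
$$\int|(h\partial_h)^i\varrho|\,d\phi\le C_i\int|\sqrt{2h}\sin\phi|^{-2\sigma}\,d\phi=O(h^{-\sigma}).$$
Also $T=\int\varrho\,d\phi\ge ch^{-\sigma}$. Part (i) now follows from the formulas $\langle f\rangle=T^{-1}\int f\varrho\,d\phi$ and $X_0^{-1}f=F-\langle F\rangle$, where $F=\int_0^\phi f\varrho$.

(ii) We have $\partial_p=p\,\partial_h-(\partial_h\theta)X_0$, as one checks by applying both sides to $h$ and to $\theta$. Since $\partial_h\theta\in S^{-1/2-\sigma}$, part (ii) follows.

(iii) The class of $g$ follows from (i). Rescale the orbit of energy $h$ as $x_h(t)=h^{-1/k}\theta(h^{-\sigma}t)$. Then $\dot x_h=h^{-1/2}p$ and $\ddot x_h=-h^{1/k-1}U'(h^{1/k}x_h)$. The force converges locally uniformly to $-a_0|x|^{k-2}x$. Hence, for a suitable choice of phase, $x_h$, $\dot x_h$ and the period converge to those of the orbit used in (2.2). The primitives of $\dot x_h$ with mean zero converge as well. Parseval's identity gives the asymptotics of $D$, and the same convergence gives those of $\langle U\rangle$ and $\langle p^2\rangle$.

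(iv) Let $F=X_0^{-1}(f-\langle f\rangle)$. Along the trajectory, $\dot F=f-\langle f\rangle+\gamma_1r_1\partial_pF$. By (i) and (ii), both $F$ and $r_1\partial_pF$ are $O(E^{a-\sigma})$. Integrate by parts in time. ∎

### C.2 Lyapunov functions

The vector $w=r+\gamma_1\theta e_1$ satisfies
$$dw=A(w-\gamma_1\theta e_1)\,dt+\sqrt{2\alpha}\,e_m\,dB.\tag{C.1}$$
Call a positive definite quadratic form $Q=Q(w)$ *admissible* if
$$\mathcal LQ+\Gamma(Q)\le-cQ+C(1+\theta^2).$$
Let $P$ solve $A^\top P+PA=-\mathrm{Id}$. Then small multiples of $w^\top Pw$ are admissible. If $Q$ is admissible, so is $\eta Q$ for $0<\eta\le1$.

**Lemma C.2.** *Fix an admissible form $Q$ and constants $\delta_1,C_F>0$. To each smooth function $F$ on $[0,\infty)$ with*
$$F(0)=0,\qquad\delta_1\le F'\le1-\delta_1,\qquad|F''(x)|\le C_F/x,$$
*one can associate a smooth function $W_F\ge1$ for which (a) and (b) hold uniformly in $F$.*

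*(a) We have $\log W_F=\max\{Q,F(h)\}+o(h)+O(1)$. In particular $\log W_F\asymp H$ for large $H$. The functions $W_F$ and $\mathcal LW_F$ are bounded on compact sets.*

*(b) As $H\to\infty$,*
$$\frac{\mathcal LW_F}{W_F}\le\begin{cases}-cH&\text{if }Q\ge2h,\\-\bar D(h)\big[F'(h)(1-F'(h))-o(1)\big]&\text{if }Q<2h .\end{cases}$$
*In particular, the function $W$ associated with $F(x)=x/2$ satisfies $\mathcal LW\le C-cH^{1-q}W$.*

*(c) There are $K_0,c_0,C_0>0$ with the following property. If $E\ge1$ and the initial law is carried by $\{H\le2E\}$, then $\mathbb P(H(Z_v)\le K_0)\ge c_0$ for some deterministic $v\le C_0E^q$.*

*Proof.* Let $\Xi=X_0^{-1}(D-\alpha g^2)\in S^{1-q-\sigma}$, and put
$$\psi_F=F(G)+F'(h)^2\,\Xi .$$
On a set $\{|r|^2\le Rh\}$ we have $\psi_F=F(h)+o(h)$ and $F'(G)=F'(h)+o(1)$. Proposition 2.2 and Lemma C.1(ii) give
$$\mathcal L\psi_F=-F'(h)\bar D(h)+F'(h)^2(D-\alpha g^2)+o(h^{1-q}),$$
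$$\Gamma(\psi_F)=F'(h)^2\alpha g^2+o(h^{1-q}).$$
Adding these, we obtain
$$\mathcal Le^{\psi_F}=-\bar D(h)\big[F'(h)(1-F'(h))+o(1)\big]e^{\psi_F}.\tag{C.2}$$

Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. For a large constant $h_1$, define
$$W_F=e^Q+\chi(Q/h)\big(1-\chi(h/h_1)\big)e^{\psi_F}.$$
The second term is supported in a set $\{|r|^2\le Rh\}$, and part (a) follows.

For (b), note that $1+\theta^2=o(H)$. Admissibility therefore gives, for each $\eta>0$ and large $H$,
$$\mathcal Le^Q\le-c_\eta He^Q\qquad\text{on }\{Q\ge\eta h\}.\tag{C.3}$$
On $\{Q\ge2h\}$, the second term of $W_F$ and its image under $\mathcal L$ are $O(H^Ce^{3h/2})=o(e^Q)$. So (C.3) gives the first case.

On $\{Q<2h\}$ and for large $H$, we have $W_F=e^Q+e^{\psi_F}$ and $h\asymp H$. If $Q\ge\delta_1h/2$, then $\mathcal Le^Q+\bar D(h)e^Q\le0$ by (C.3). Otherwise,
$$\mathcal Le^Q+\bar D(h)e^Q\le CHe^{\delta_1h/2}=o(\bar D(h))\,e^{\psi_F}.$$
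Adding (C.2) gives the second case.

For (c), put $\Phi=(q+\log W)^q$, so that $\Phi\asymp H^q$. This is an increasing concave function of $W$. By (b), $\mathcal L\Phi\le-c+C\mathbf 1_{\{H\le K_0\}}$ for some $K_0$. Dynkin's formula gives
$$C\int_0^{t}\mathbb P(H(Z_v)\le K_0)\,dv\ge ct-C'E^q .$$
Take $t=2C'E^q/c$. ∎

### C.3 The cost of an excursion

For a smooth path $\varphi:[0,v_*]\to(0,\infty)$, define
$$\mathcal I(\varphi)=\varphi(0)+\int_0^{v_*}\frac{(\dot\varphi+\bar D(\varphi))^2}{4\bar D(\varphi)}\,dv .$$

**Lemma C.3.** *Fix $\varphi$, $\delta>0$ and the initial point $z$. For large $E$ there is a deterministic time $t_E\le1+C_0(\varphi(0)E)^q$ such that the event*
$$\big|h(Z_{t_E+vE^q})/E-\varphi(v)\big|\le\delta\quad\text{and}\quad|r_{t_E+vE^q}|^2\le E\qquad\text{for all }v\in[0,v_*]$$
*has probability at least $\exp(-E\,\mathcal I(\varphi)-o(E))$.*

*Proof.* We may assume that $\delta<\frac12\min\varphi$. Let
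$$\mathcal A_E=\{|h-\varphi(0)E|\le1,\ |r|\le1\},\qquad\mathcal K=\{H\le K_0\}.$$
Both sets are invariant under $\mathcal R$, and $\mu(\mathcal A_E)=e^{-\varphi(0)E+o(E)}$.

**Reaching $\mathcal A_E$.** Apply Lemma C.2(c) to $\mu$ conditioned on $\mathcal A_E$, and then reverse time. This gives $v\le C_0(\varphi(0)E)^q$ such that
$$\mathbb P_\mu(Z_0\in\mathcal K,\ Z_v\in\mathcal A_E)=\mathbb P_\mu(Z_0\in\mathcal A_E,\ Z_v\in\mathcal K)\ge c_0\,\mu(\mathcal A_E).$$
By Lemma 2.1, $P_1(z,\cdot)\ge c_z\,\mu|_{\mathcal K}$ for some $c_z>0$. So with $t_E=1+v$ we have
$$\mathbb P_z(Z_{t_E}\in\mathcal A_E)\ge e^{-\varphi(0)E-o(E)} .$$

**Following $\varphi$.** Restart the clock at a point of $\mathcal A_E$. All estimates below are uniform in this point. Let $\tau$ be the first time $u$ at which $|h(Z_u)/E-\varphi(u/E^q)|\ge\delta$ or $|r_u|^2\ge E$, capped at $v_*E^q$. Put
$$\lambda=\frac{\dot\varphi+\bar D(\varphi)}{2\bar D(\varphi)},\qquad\mathfrak c_u=\sqrt{2\alpha}\,\lambda(u/E^q)\,\partial_mG(Z_u)\,\mathbf 1_{\{u\le\tau\}}=O(E^{(1-q)/2}).$$
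By Girsanov's theorem, there is an equivalent measure $\tilde{\mathbb P}$ under which $\tilde B=B-\int\mathfrak c\,du$ is a Brownian motion.

Under $\tilde{\mathbb P}$ and up to time $\tau$, the process $G(Z_u)$ has drift $\mathcal LG+2\lambda\Gamma(G)$. Its martingale part has quadratic variation $O(E)$. Write $e(v)=h(Z_{vE^q})/E$. Proposition 2.2, and Lemma C.1(iv) with $f=\alpha g^2$, give
$$e(v)=\varphi(0)+\int_0^v(2\lambda-1)\bar D(e)\,dv'+o(1),$$
uniformly for $v\le\tau/E^q$, in $\tilde{\mathbb P}$-probability. The path $\varphi$ solves the same equation without the error term. By Gronwall's lemma, $\sup_{v\le\tau/E^q}|e(v)-\varphi(v)|\to0$ in $\tilde{\mathbb P}$-probability.

Next, variation of constants in (C.1) gives, for $u\le\tau$,
$$|r_u|\le C\big(E^{1/k}+E^{(1-q)/2}\big)+\Big|\sqrt{2\alpha}\int_0^ue^{(u-u')A}e_m\,d\tilde B_{u'}\Big| .$$
The last term is the norm of a stable Ornstein–Uhlenbeck process, and its maximum on $[0,v_*E^q]$ is $O(\log E)$ in probability. Hence $\sup_{u\le\tau}|r_u|^2=o(E)$ in $\tilde{\mathbb P}$-probability. It follows that $\tilde{\mathbb P}(\tau=v_*E^q)\to1$.

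Finally, Lemma C.1(iv) gives once more, in $\tilde{\mathbb P}$-probability,
$$\log\frac{d\tilde{\mathbb P}}{d\mathbb P}=\int\mathfrak c\,d\tilde B+\int_0^\tau\lambda^2\,\Gamma(G)\,du=E\int_0^{v_*}\lambda^2\bar D(\varphi)\,dv+o(E).$$
Therefore
$$\mathbb P(\tau=v_*E^q)\ge\exp\Big(-E\int_0^{v_*}\lambda^2\bar D(\varphi)\,dv-o(E)\Big).$$
The last integral equals $\mathcal I(\varphi)-\varphi(0)$. The Markov property at time $t_E$ completes the proof. ∎
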